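# Sub-saturants and term interpretations

Claude

*Autonomous unpublished manuscript*

**Abstract** Muggleton's sub-saturant theorem says that a definite clause which entails a non-tautological definite clause $D$ must θ-subsume a sub-saturant of $D$. This paper proves the theorem, with function symbols allowed, by evaluating the two clauses in two explicit interpretations. The proof needs only the definition of truth in an interpretation, and does not invoke Gottlob's lemma, the subsumption theorem or Herbrand's theorem. It also shows that, for each such $D$, finitely many sub-saturants suffice.

**Keywords:** Inductive logic programming, inverse implication, θ-subsumption, sub-saturants, term interpretations.

## 1 Introduction

Inductive Logic Programming usually generalises clauses under θ-subsumption, although induction is specified in terms of entailment. Plotkin [8] observed that the two orders differ. In *Inverse entailment and Progol* [6], Muggleton connected them by attaching to a definite clause $D$ a set of *sub-saturants*. His main theorem on these [6, Theorem 16] says that if $C$ and $D$ are non-tautological definite clauses and $C \models D$, then $C$ θ-subsumes a sub-saturant of $D$. A search under subsumption can therefore reach every such $C$.

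The aim of this paper is to prove that theorem directly from the definitions. If $C \models D$, then $C$ is false wherever $D$ is false. We apply this to two interpretations.

1. Only the body atoms of $D$ are true.
2. Only the head of $D$ is false.

The first gives the subsuming substitution. The second completes the check that the resulting head is written in the permitted symbols.

Section 2 defines sub-saturants and reviews the earlier proof. Section 3 contains the new proof, which depends on nothing in Section 2 except Definition 1. Section 4 shows that a finite set of sub-saturants is enough, and Section 5 concludes. Logical conventions are collected in Appendix A.

## 2 Implication between clauses

A definite clause is written $h \leftarrow B$, where $h$ is an atom and $B$ is a finite set of atoms. We write $C \preceq D$ when $C$ θ-subsumes $D$. Constants count as function symbols.

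### 2.1 Sub-saturants

**Definition 1 Sub-saturants.** *Let $D = h \leftarrow B$ be a non-tautological definite clause. The set $\mathcal{S}(D)$ consists of the clauses $g \leftarrow B$ such that*

1. *$g$ has the predicate symbol of $h$,*
2. *every variable and function symbol of $g$ occurs in $D$, and*
3. *$g \notin B$.*

This is Definition 14 of [6] with the skolemisation undone. There the heads are taken from the Herbrand base of the skolemised negation $\overline{D}$, restricted to the predicate symbol of $h$. Once the variables are restored, these are the atoms satisfying conditions 1 and 2. The atoms in the least Herbrand model of $\overline{D}$ are then excluded. That model is the skolemised copy of $B$, so the exclusion is condition 3.

### 2.2 The earlier proof

The proof in [6] is by contradiction. It passes to Herbrand models of $C \wedge \overline{D}$ by Herbrand's theorem, and it appeals twice to a lemma of Gottlob [2]. The lemma says that if $C \models D$ for non-tautological clauses $C$ and $D$, then $C^+ \preceq D^+$ and $C^- \preceq D^-$, where the superscripts select the positive and negative literals.

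Nienhuys-Cheng and de Wolf [7, Lemma 1] derive Gottlob's lemma in a few lines from the subsumption theorem, which goes back to Lee [4]. That theorem is a completeness result for resolution: every non-tautological clause entailed by a set of clauses is θ-subsumed by a clause derivable from the set. Together these arguments form the simplest published proof of the sub-saturant theorem known to us.

One step in [6] needs a small repair. It takes a substitution mapping the body of $C$ into the body of $D$, and concludes that the head of $C$ is false in the least model of $\overline{D}$ under that substitution. This holds for some such substitution, but need not hold for all.

**Example 2 Choice of substitution.** *The clause $C = p(X) \leftarrow q(X)$ entails $D = p(Y) \leftarrow q(Y), q(Z), p(Z)$. The substitution $\{X/Z\}$ maps the body of $C$ into the body of $D$, but it maps the head there too.*

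Below we keep Muggleton's idea of testing $C$ in the least model of $\overline{D}$, and let that test choose the substitution. Treating a clause body as an interpretation is an older idea, familiar from the canonical databases of Chandra and Merlin [1] and from Sagiv's test for uniform containment [9]. The fact that $C$ can use only symbols of $D$ is also known: Idestam-Almquist [3, proof of Lemma 10] obtains it from Gottlob's lemma.

## 3 Inverting implication with two interpretations

### 3.1 Term interpretations

**Definition 3 Term interpretation.** *Let $U$ be the set, assumed non-empty, of all terms built from given variables and function symbols. A set of atoms $I$ defines an interpretation with domain $U$. Each given function symbol $f$ maps $t_1,\ldots,t_k$ to the term $f(t_1,\ldots,t_k)$. Each predicate symbol $p$ holds of $t_1,\ldots,t_k$ exactly when $p(t_1,\ldots,t_k) \in I$.*

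An assignment of values to variables is now a substitution $\theta$ with values in $U$, and the value of a term $t$ is $t\theta$. So, for a clause using only the given function symbols, the definition of truth reads

$$a \leftarrow A \text{ is false in } I \iff A\theta \subseteq I \text{ and } a\theta \notin I \text{ for some } \theta \text{ mapping its variables into } U. \tag{1}$$

### 3.2 The sub-saturant theorem

**Theorem 4 (Muggleton).** *Let $C$ and $D$ be definite clauses, with $D$ non-tautological. If $C \models D$, then $C \preceq C'$ for some $C' \in \mathcal{S}(D)$.*

**Proof.** Write $C = a \leftarrow A$ and $D = h \leftarrow B$. Let $U$ be the set of terms built from the variables of $D$ and the function symbols of $C$ and $D$.¹ Put

$$I_0 = B, \qquad I_1 = \{\text{all atoms other than } h\}.$$

Since $D$ is not a tautology, $h \notin B$. Thus the identity substitution falsifies $D$ in both $I_0$ and $I_1$. As $C \models D$, the clause $C$ is false in both as well. By (1) there are substitutions $\theta$ and $\tau$, mapping the variables of $C$ into $U$, such that

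$$A\theta \subseteq B, \qquad a\theta \notin B, \qquad a\tau = h. \tag{2}$$

Hence $a$ has the predicate symbol of $h$. Also, every atom of $C$ has an instance in $D$, so every function symbol of $C$ occurs in $D$. It follows that $a\theta$ contains only variables and function symbols of $D$. Therefore $C' = a\theta \leftarrow B$ is in $\mathcal{S}(D)$, and $C\theta \subseteq C'$. □

¹ If there are no such terms, build $U$ with one extra constant. In that case $h$ has no arguments, so neither does $a\theta$, and condition 2 of Definition 1 holds vacuously.

**Example 5 Natural numbers.** *Take the clauses of [6, Example 11],*

$$C = nat(s(X)) \leftarrow nat(X), \qquad D = nat(s(s(Y))) \leftarrow nat(Y).$$

*Then $I_0$ gives $\theta = \{X/Y\}$ and $I_1$ gives $\tau = \{X/s(Y)\}$. The sub-saturant obtained is $nat(s(Y)) \leftarrow nat(Y)$.*

### 3.3 Comparison with the earlier proof

Herbrand's theorem is unnecessary because we never turn an arbitrary model into a Herbrand model. We only apply $C \models D$ to two interpretations already in hand. Resolution is unnecessary because the information previously taken from Gottlob's lemma can be read off from (2). Indeed, the same two interpretations prove that lemma in full.

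**Remark 6 Gottlob's lemma.** *Let $C$ and $D$ be arbitrary clauses, with $D$ non-tautological. If $C \models D$, then $C^- \preceq D^-$ and $C^+ \preceq D^+$.*

**Proof.** Take $U$ as before. Let $P$ and $N$ be the disjoint sets of atoms occurring positively and negatively in $D$. Then $D$, and hence $C$, is false both in $N$ and in the complement of $P$. A substitution falsifying $C$ in the first maps $C^-$ into $D^-$. One falsifying $C$ in the second maps $C^+$ into $D^+$. □

We claim no priority for this proof of the lemma. It may be folklore, and we have not compared it with the original proof in [2].

The one point in Theorem 4 which needs care is the choice of $U$.

**Example 7 Choice of domain.** *Let*

$$C = p(X,Y) \leftarrow q(X), \qquad D = p(V,V) \leftarrow q(W), p(W,V), p(W,W).$$

*If $U$ contained an additional constant $c$, then $\{X/W, Y/c\}$ would falsify $C$ in $I_0$, and $\{X/V, Y/V\}$ would falsify it in $I_1$. Yet $C$ θ-subsumes no sub-saturant of $D$, since the only candidate heads, $p(W,V)$ and $p(W,W)$, lie in the body. Over the domain $\{V,W\}$ used in the proof, $I_0$ is a model of $C$ and shows that $C \not\models D$.*

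## 4 Finite sets of sub-saturants

The set $\mathcal{S}(D)$ is finite when $D$ is function-free [6, Remark 15], but it is infinite in Example 5. The relations (2) show that most of it can be discarded. A related finiteness argument, for T-implication, appears in [3, Lemma 10].

**Corollary 8 Finitely many sub-saturants suffice.** *For each non-tautological definite clause $D$ there is a finite set $\mathcal{S}_0 \subseteq \mathcal{S}(D)$ such that every definite clause which entails $D$ θ-subsumes a member of $\mathcal{S}_0$.*

**Proof.** Let $D = h \leftarrow B$, let $m$ be the number of symbol occurrences in $h$, and fix variables $Z_1,\ldots,Z_m$ not in $D$. A *pattern* is an atom obtained from $h$ by replacing some non-overlapping subterm occurrences, each by a subterm occurring in $B$ or by some $Z_i$. There are finitely many patterns. For each pattern $e$, if some substitution acting only on the $Z_i$ turns $e \leftarrow B$ into a sub-saturant, put one such sub-saturant in $\mathcal{S}_0$.

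Suppose $C = a \leftarrow A$ entails $D$. By (2), $h$ is an instance of $a$, so $a$ has at most $m$ variables. Rename the variables of $C$ so that those not in $A$ are among the $Z_i$. Take $\theta$ from the proof of Theorem 4, and split it into $\theta_0$ on the variables of $A$ and $\theta_1$ on the remaining variables of $C$.

Since $A\theta_0 \subseteq B$, the values of $\theta_0$ are subterms occurring in $B$. Hence $e = a\theta_0$ is a pattern. Those values contain no $Z_i$, so $e\theta_1 = a\theta$, which is the head of a sub-saturant. Thus $\mathcal{S}_0$ contains $e\rho \leftarrow B$ for some $\rho$ acting only on the $Z_i$. Finally, $a\theta_0\rho = e\rho$ and $A\theta_0\rho \subseteq B\rho = B$, so $C$ θ-subsumes this clause. □

## 5 Conclusion

The sub-saturant theorem follows from evaluating $C$ in two term interpretations which falsify $D$. The argument covers all the clauses covered in [6], and it shows that finitely many sub-saturants suffice even in the presence of function symbols.

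As in [6], the theorem gives only a necessary condition for entailment. Entailment between Horn clauses is undecidable in general [5]. The theorem also involves no background knowledge, and the separate claims about learning with background knowledge in [6, Section 7] are not addressed here. Yamamoto [10] showed that the most-specific-clause method of that section is complete for Plotkin's relative subsumption, but not for entailment.

## Appendix A Definitions from logic

We work in first-order logic without built-in equality. Each symbol has a fixed arity, and domains are non-empty. A clause is a finite set of literals, read as the universal closure of their disjunction. The definite clause $h \leftarrow B$ consists of $h$ and the negations of the atoms in $B$. A clause is a tautology when it contains both an atom and its negation.

Substitutions replace variables simultaneously, so two clauses may share variables without affecting the arguments above. We write $C \preceq D$ when $C\theta \subseteq D$ for some substitution $\theta$, and $C \models D$ when every model of $C$ is a model of $D$.

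In [6] interpretations are taken to be Herbrand, and $C \models D$ is used in the form that $C \wedge \overline{D}$ has no Herbrand model. The proof of Theorem 4 applies to this reading as well. If the variables of $D$ are regarded as skolem constants, then $U$ is the Herbrand universe of $C \wedge \overline{D}$. The sets $I_0$ and $I_1$ define the least and greatest Herbrand models of $\overline{D}$ over $U$, so $C$ must be false in both.
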